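# Consensus Clustering is strictly easier to approximate than Correlation Clustering unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Correlation Clustering each pair of points is marked as similar or dissimilar, and we look for a partition that contradicts as few marks as possible. In Consensus Clustering we look for a partition that is closest to a given family of partitions. Both minimization problems are APX-complete, and the second reduces to the first with an arbitrarily small loss in the ratio. Neither approximation threshold is known. In this paper we prove that the two thresholds are different unless P = NP. More precisely, every $\alpha$-approximation algorithm for unweighted Correlation Clustering, with $1<\alpha\le 3/2$, yields an approximation algorithm of ratio $\alpha-(\alpha-1)^2/6$ for Consensus Clustering on any number of partitions. The separation extends to all instances of Correlation Clustering with probability and triangle inequality constraints. For three input partitions we obtain the ratio $4\alpha/(3\alpha+1)+\varepsilon$. Finally, for three partitions such that no pair is co-clustered in all of them, we give a $1.043$-approximation algorithm. This ratio is below the known hardness factor $24/23$ of Correlation Clustering.

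## 1. Introduction

Many clustering tasks come with information about pairs of points only, and with no prescribed number of clusters. MINIMUM CORRELATION CLUSTERING [4] models this situation. Each pair $e$ has a similarity $a(e)$, which is paid if the pair is separated, and a distance $b(e)$, which is paid if it is co-clustered. We assume throughout that $a(e)+b(e)=1$. An instance is *unweighted* if all weights are 0 or 1, and *metric* if $b$ satisfies the triangle inequality.

An important source of metric instances is MINIMUM CONSENSUS CLUSTERING. Here several partitions of the same points are given, for example from different gene expression experiments [11], and $b(e)$ is the fraction of them that separate $e$. Bonizzoni, Della Vedova, Dondi and Jiang [7] compared the approximability of the two problems. They proved that MINIMUM CONSENSUS CLUSTERING is APX-hard, even for three partitions such that no pair is co-clustered in all three. So both problems lie in the same approximation class. It remains to decide whether they are equally hard within that class.

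Let $\rho_{\rm Corr}$, $\rho_{\rm Met}$ and $\rho_{\rm Cons}$ be the infima of the ratios achievable in polynomial time on unweighted, metric and consensus instances, respectively. Chawla, Makarychev, Schramm and Yaroslavtsev [10] reduced weighted instances to unweighted ones, which gives $\rho_{\rm Cons}\le\rho_{\rm Met}\le\rho_{\rm Corr}$.

The unweighted problem is APX-hard [9]. Cao et al. [8] gave a randomized $(1.485+\varepsilon)$-approximation algorithm for it, and ruled out every ratio below $24/23$ unless NP ⊆ BPP. A recent preprint of Azizeddin and Kipouridis [3], with a partly computer-assisted proof, reaches $4/3-10^{-63}$. Algorithms designed for metric instances have ratios 3 [13], 2 [1] and $3/2$ [10]. For MINIMUM CONSENSUS CLUSTERING, the ratio $4/3$ of Ailon, Charikar and Newman [1] was recently lowered to $1.21+\varepsilon$ by Azgor et al. [2]. These bounds leave open the possibility that the three thresholds coincide.

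In this paper we exclude that possibility. We prove that, unless P = NP,
$$\rho_{\rm Cons}\le\rho_{\rm Met}<\rho_{\rm Corr}.$$
Under the same assumption, therefore, no ratio-preserving reduction leads from CORRELATION CLUSTERING to CONSENSUS CLUSTERING. For randomized algorithms, assuming NP ⊄ BPP, we get $\rho_{\rm Corr}-\rho_{\rm Cons}\ge 1/3174$. To our knowledge, no separation of these thresholds was known.

The proof does not locate either threshold. It turns an arbitrary algorithm for the unweighted problem into a strictly better algorithm for metric instances. We truncate all weights to the interval $[\tau,1-\tau]$ and stretch this interval to $[0,1]$. This removes from the objective a constant term of order $\tau$ times the optimum, and the given algorithm no longer loses anything on that term. On the other hand, the algorithm now underestimates the price of contradicting an almost unanimous pair. Our main lemma shows that, after a simple local search, this effect has order only $\tau^2$.

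When the number $k$ of input partitions is unbounded, the resulting gain is small and does not improve the ratio $1.21$. For small $k$ it is much larger, because truncation at $\tau=1/k$ loses nothing. For three partitions we obtain the ratio $1.09$ from the algorithm of [8], and the ratio $16/15$ from that of [3]. For the restricted three-partition instances of [7] we also give a direct algorithm of ratio $1.043<24/23$.

The rest of the paper proceeds as follows. Section 2 contains definitions and standard facts. In Section 3 we analyze the truncation, and in Section 4 we derive the separation and the bounds for fixed $k$. Section 5 presents the algorithm for restricted instances.

## 2. Preliminaries

Let $U$ be a universe of $n$ elements. An *instance* is a symmetric function $b:U\times U\to[0,1]$ with rational values and $b(u,u)=0$. Unless stated otherwise, sums over pairs range over unordered pairs of distinct elements.

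**Minimum Correlation Clustering.** Given an instance $b$, find a partition $\pi$ of $U$ minimizing $c(\pi)=\sum_{\{u,v\}}c_\pi(u,v)$, where
$$c_\pi(u,v)=\begin{cases}b(u,v)&\text{if $u,v$ are co-clustered in $\pi$,}\\ 1-b(u,v)&\text{otherwise.}\end{cases}$$

**Minimum Consensus Clustering.** Given partitions $\pi_1,\dots,\pi_k$ of $U$, find a partition $\pi$ minimizing $\sum_i d(\pi,\pi_i)$, where $d$ counts the pairs co-clustered in exactly one of its two arguments.

We identify a consensus instance with the metric instance in which $b(u,v)$ is the fraction of input partitions separating $u$ and $v$. Then $c(\pi)=\frac1k\sum_i d(\pi,\pi_i)$.

We write $\pi^*$ for an optimal partition and $\mathrm{opt}=c(\pi^*)$. All approximation algorithms run in polynomial time, and the ratio $\alpha$ is a rational constant. The ratio of a randomized algorithm refers to its expected cost. Our reductions are deterministic. We present them for a deterministic given algorithm, and the randomized case follows by taking expectations.

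**Observation 2.1.** *If, for every constant $\xi>0$, we can find in polynomial time a partition of cost at most $\beta\,\mathrm{opt}+\xi$, then there is a $(\beta+\varepsilon)$-approximation algorithm for every $\varepsilon>0$.*

Indeed, if the relation $b(u,v)<1/2$ is an equivalence, then its classes form an optimal partition. Otherwise every partition pays at least $1/2$ on some pair, so $\mathrm{opt}\ge1/2$.

As in [1], we will use the input partitions as candidate solutions. A uniformly random input partition pays $2b(1-b)$ in expectation on a pair at distance $b$. This gives the following bound.

**Observation 2.2.** *The cheapest input partition of a consensus instance has cost $c_{\rm in}\le\sum_{\{u,v\}}2b(u,v)(1-b(u,v))$.*

The next lemma is the reduction of [10, Theorem 20], with the random graphs replaced by explicit ones. Explicit sign patterns serve a similar purpose in [12].

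**Lemma 2.3.** *Suppose that unweighted MINIMUM CORRELATION CLUSTERING has an $\alpha$-approximation algorithm, and let $\xi>0$ be a constant. Then for every instance, metric or not, we can compute in polynomial time a partition of cost at most $\alpha\,\mathrm{opt}+\xi$.*

*Proof.* Let $q$ be the smallest prime with $q\ge(3\alpha n^2/\xi)^2$. Replace each $u\in U$ by a copy $V_u$ of $\mathbb F_q^2$ whose elements are pairwise similar. For $u\ne v$ put $a=1-b(u,v)$ and $\hat a=\lfloor aq\rfloor/q$. Declare $(x,y)\in V_u$ and $(x',y')\in V_v$ similar if the residue of $xx'+y+y'$ is smaller than $\hat aq$, and dissimilar otherwise.

Let $F$ be the 0/1 similarity matrix between $V_u$ and $V_v$, with $\hat a$ subtracted from every entry. For $x_1\ne x_2$, the map
$$(x',y')\mapsto(x_1x'+y_1+y',\;x_2x'+y_2+y')$$
is a bijection of $\mathbb F_q^2$. Hence the rows $(x_1,y_1)$ and $(x_2,y_2)$ of $F$ are orthogonal. Each row of $FF^T$ therefore has at most $q$ nonzero entries, each of absolute value at most $q^2$, and so $\|F\|\le q^{3/2}$. Thus the number of similar pairs between $X\subseteq V_u$ and $Y\subseteq V_v$ is within $q^{3/2}\sqrt{|X||Y|}$ of $\hat a|X||Y|$.

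Consider a partition of the new universe, and let $r$ be the fraction of $V_u\times V_v$ that it co-clusters. Sum the above estimate over its sets and apply the Cauchy–Schwarz inequality. The number of disagreements in $V_u\times V_v$, divided by $q^4$, is then within $2q^{-1/2}$ of $\hat a+(1-2\hat a)r$. Hence it is within $3q^{-1/2}$ of $a+(1-2a)r$. The last quantity is the expected cost of $\{u,v\}$ when every element of $U$ follows an independent random representative of its copy.

Put $\zeta=\frac32n^2q^{-1/2}$. Lifting $\pi^*$ gives at most $q^4(\mathrm{opt}+\zeta)$ disagreements. So the given algorithm, followed by the choice of representatives, has expected cost at most $\alpha(\mathrm{opt}+\zeta)+\zeta\le\alpha\,\mathrm{opt}+\xi$. The representatives can be fixed by the method of conditional expectations. □

## 3. Truncation of metric instances

Throughout this section $b$ is a metric instance, $0<\tau<1/2$ and $\gamma=1-2\tau$.

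### 3.1. The truncated cost

Let $\varphi(z)=\max\{-\gamma,\min\{z,\gamma\}\}$ and define
$$w(u,v)=\varphi\big(1-2b(u,v)\big).$$
In particular $w(u,u)=\gamma$. We write $w(u,X)=\sum_{x\in X}w(u,x)$, which includes the term $x=u$ when $u\in X$.

**Definition 3.1.** The *truncated cost* of $\pi$ is $t(\pi)=\sum_{\{u,v\}}t_\pi(u,v)$, where $t_\pi(u,v)$ equals $(\gamma-w(u,v))/2$ if $u,v$ are co-clustered and $(\gamma+w(u,v))/2$ otherwise.

Thus $t/\gamma$ is the cost function of an instance, which we call the *truncated instance*. It need not be metric. Observe also that $t(\pi)$ is a constant minus the total weight $w$ of the co-clustered pairs.

Put $m(u,v)=\min\{b(u,v),1-b(u,v)\}$. A pair is *extreme* if $m(u,v)<\tau$. An extreme pair is *violated* by $\pi$ if $c_\pi(u,v)=1-m(u,v)$. Define
$$M=\sum_{\{u,v\}}\min\{m(u,v),\tau\},\qquad R(\pi)=\sum_{\{u,v\}\text{ violated by }\pi}2\big(\tau-m(u,v)\big).$$
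Notice that $M$ does not depend on $\pi$, and that $R(\pi)\ge0$.

**Lemma 3.1.** *Every partition $\pi$ satisfies $c(\pi)=M+t(\pi)+R(\pi)$ and $t(\pi)\le(1-\tau)c(\pi)$.*

*Proof.* Both statements hold pair by pair.

- A pair that is not extreme has $t_\pi=c_\pi-\tau\le(1-\tau)c_\pi$, and contributes $\tau$ to $M$.
- An extreme pair that is not violated has $t_\pi=0$, and contributes $m=c_\pi$ to $M$.
- A violated pair has $t_\pi=1-2\tau$ and $c_\pi=1-m=m+(1-2\tau)+2(\tau-m)$. Moreover $1-2\tau\le(1-\tau)^2\le(1-\tau)c_\pi$. □

Two consequences of the triangle inequality survive the truncation.

**Lemma 3.2.** *For all $u,v,x\in U$, not necessarily distinct,*
$$|w(u,x)-w(v,x)|\le 2b(u,v),\tag{1}$$
$$w(u,x)+w(v,x)\le 2\big(1-b(u,v)\big).\tag{2}$$

*Proof.* The function $\varphi$ is odd, nondecreasing and 1-Lipschitz. Hence (1) follows from $|b(u,x)-b(v,x)|\le b(u,v)$. For (2), put $s=2(1-b(u,v))\ge0$ and $z=1-2b(u,x)$. The triangle inequality gives $1-2b(v,x)\le -z+s$. Therefore $w(v,x)\le\varphi(-z+s)\le-\varphi(z)+s$. □

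### 3.2. Stable solutions

Let $\pi$ be a partition, and let $u$ belong to the set $A\in\pi$. The elements that form a violated pair with $u$ are those of
$$I_u=\{v\notin A: b(u,v)<\tau\}\qquad\text{and}\qquad J_u=\{v\in A: b(u,v)>1-\tau\}.$$
The *correction at $u$* removes the elements of $I_u$ from their sets, and replaces $A$ by the two sets $(A\setminus J_u)\cup I_u$ and $J_u$. Empty sets are discarded.

**Definition 3.2 (Stable solution).** A partition $\pi$ is *stable* if neither of the following operations decreases $t(\pi)$:

1. moving one element to another set or to a new singleton;
2. performing the correction at some element.

Moves of the first kind are common in heuristics [11]. For a stable partition they give
$$w(v,B)\ge w(v,B')\qquad\text{whenever } v\in B\in\pi\text{ and }B'\in\pi\cup\{\emptyset\}.\tag{3}$$

The following lemma is the main step of the paper. Its second part is an analogue, for the truncated cost, of the classical fact that median partitions respect unanimous pairs (see [6]).

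**Lemma 3.3.** *Let $\pi$ be a stable partition.*

*(i) If $\tau<1/4$, then $R(\pi)\le\theta^2\,t(\pi)$, where $\theta=2\tau/(1-4\tau)$.*

*(ii) If every extreme pair has $m(u,v)=0$, then $R(\pi)=0$.*

The idea is as follows. An element in a violated pair is almost indifferent between two positions, so its own cost is large. Its violated partners are cheap to move one at a time, and moving them together earns a bonus quadratic in their number. Hence there can be only a few of them.

To make this precise, fix $u\in A\in\pi$ and write $I=I_u$ and $J=J_u$. Assume that $\nu=|I|+|J|>0$. For $v\in I$ let $B_v$ be the set of $\pi$ containing $v$, and for $v\in J$ let $B_v=\emptyset$. Put
$$\Lambda=\max_{v\in I\cup J}\big(|A|+|B_v|\big),\qquad \mu=\sum_{v\in I\cup J}m(u,v),\qquad t_\pi(u)=\sum_{x\ne u}t_\pi(u,x).$$

**Claim 3.4.** $t_\pi(u)\ge(1-4\tau)\Lambda/2$.

*Proof.* Let $v$ attain the maximum in the definition of $\Lambda$. If $v\in I$, then (1) and (3) give
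$$w(u,A)-w(u,B_v)\le w(v,A)-w(v,B_v)+2\tau\Lambda\le2\tau\Lambda.$$
If $v\in J$, then (2) and (3) give
$$w(u,A)-w(u,B_v)=w(u,A)\le-w(v,A)+2\tau\Lambda\le2\tau\Lambda.$$
All truncated costs are nonnegative, and $\gamma-w(u,u)=0$. Keeping only the elements of $A\cup B_v$, we obtain
$$t_\pi(u)\ge\tfrac12\big(\gamma\Lambda-w(u,A)+w(u,B_v)\big)\ge\tfrac12(\gamma-2\tau)\Lambda.\qquad\square$$

**Claim 3.5.** *Let $0<\gamma_0\le\gamma$ be such that $w\ge\gamma_0$ on $I\times I$ and $w\le-\gamma_0$ on $I\times J$. Then $2\Lambda\mu\ge\gamma_0\nu^2/2$.*

*Proof.* The correction at $u$ decreases $t$ by $D_1+D_2+D_3$, where
$$D_1=-\sum_{v\in J}w(v,A\setminus J),\qquad D_2=\sum_{v\in I}\big(w(v,A\setminus J)-w(v,B_v\setminus I)\big),\qquad D_3=\frac12\sum_{v\in I}w(v,I\setminus B_v).$$

We have $w(u,v)=-\gamma$ for $v\in J$, and $w(u,A)\ge0$ by (3). Hence $w(u,A\setminus J)\ge\gamma|J|$. By (2), every $v\in J$ satisfies $-w(v,A\setminus J)\ge w(u,A\setminus J)-2\Lambda m(u,v)$. Therefore
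$$D_1\ge\gamma_0|J|^2-2\Lambda\sum_{v\in J}m(u,v).$$

The term of $D_2$ corresponding to $v\in I$ equals
$$\big(w(v,A)-w(v,B_v)\big)-w(v,J)+w(v,B_v\cap I).$$
By (1), the first difference is at least $w(u,A)-w(u,B_v)-2\Lambda m(u,v)$. By (3) applied to $u$, this is at least $-2\Lambda m(u,v)$. The other two terms add up to at least $\gamma_0(|J|+|B_v\cap I|)$. The term of $D_3$ corresponding to $v$ is at least $\frac12\gamma_0|I\setminus B_v|$. Since $|B_v\cap I|+\frac12|I\setminus B_v|\ge\frac12|I|$, we get
$$D_2+D_3\ge\gamma_0\Big(|I||J|+\tfrac12|I|^2\Big)-2\Lambda\sum_{v\in I}m(u,v).$$

Altogether $D_1+D_2+D_3\ge\gamma_0\nu^2/2-2\Lambda\mu$. The left-hand side is not positive, because $\pi$ is stable. □

*Proof of Lemma 3.3.* (i) By the triangle inequality, $b<2\tau$ on $I\times I$ and $b>1-2\tau$ on $I\times J$. So Claim 3.5 applies with $\gamma_0=1-4\tau$. The pairs containing $u$ contribute to $R(\pi)$ the amount
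$$2\tau\nu-2\mu\;\le\;2\tau\nu-\frac{\gamma_0\nu^2}{2\Lambda}\;\le\;\frac{2\tau^2\Lambda}{\gamma_0}\;\le\;\frac{4\tau^2}{\gamma_0^2}\,t_\pi(u).$$
The second inequality maximizes a quadratic function of $\nu$, and the third is Claim 3.4. The final bound also holds when $\nu=0$. Summing over $u$ counts every pair twice on both sides, which proves (i).

(ii) In this case $b=0$ on $I\times I$ and $b=1$ on $I\times J$, so Claim 3.5 applies with $\gamma_0=\gamma$. Since $\mu=0$, the claim contradicts $\nu>0$. Hence no pair is violated. □

## 4. The separation

In this section we are given an $\alpha$-approximation algorithm for unweighted MINIMUM CORRELATION CLUSTERING. Let $\tau$ and $\xi$ be rational constants.

We may assume that all distances are multiples of $1/K$, for a polynomially bounded integer $K$. For a consensus instance this holds with $K=k$. For a general metric instance we take $K=\lceil n^2/\xi\rceil$ and round all distances up. Rounding up preserves the triangle inequality and changes the cost of any partition by at most $\xi$, which is harmless by Observation 2.1.

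**Algorithm 1.** TRUNCATE-AND-CORRECT

1. Input: a metric instance $b$
2. $\pi\leftarrow$ the partition given by Lemma 2.3 for the truncated instance
3. While some operation of Definition 3.2 decreases $t(\pi)$, apply it to $\pi$
4. If $b$ is given by partitions $\pi_1,\dots,\pi_k$, return the cheapest of $\pi,\pi_1,\dots,\pi_k$
5. Otherwise return $\pi$

The values of $t$ lie in $[0,n^2]$ and have a polynomially bounded common denominator. Hence line 3 takes polynomial time.

**Lemma 4.1.** *Suppose that either $\tau<1/4$ and $\alpha'=\alpha(1+\theta^2)$, or every extreme pair has $m(u,v)=0$ and $\alpha'=\alpha$. Then, for every $\varepsilon>0$, Algorithm 1 yields the following ratios:*

*(a) $1+(1-\tau)(\alpha'-1)+\varepsilon$ on metric instances;*

*(b) $\dfrac{\alpha'}{1+\lambda(\alpha'-1)}+\varepsilon$ on consensus instances with $M\ge\lambda\,c_{\rm in}$, where $\lambda\ge0$.*

*Proof.* After line 2 we have $t(\pi)\le\alpha\,t(\pi^*)+\xi$. Line 3 preserves this inequality and makes $\pi$ stable. By Lemmas 3.1 and 3.3,
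$$c(\pi)\le M+\frac{\alpha'}{\alpha}\,t(\pi)\le M+\alpha'\,t(\pi^*)+\alpha'\xi.\tag{4}$$
Lemma 3.1 also gives $M+t(\pi^*)\le\mathrm{opt}$ and $t(\pi^*)\le(1-\tau)\,\mathrm{opt}$. Consequently
$$c(\pi)\le\mathrm{opt}+(\alpha'-1)(1-\tau)\,\mathrm{opt}+\alpha'\xi,$$
and (a) follows from Observation 2.1.

For (b), let $C$ be the cost of the partition returned at line 4. Then $C\le c(\pi)$ and $M\ge\lambda C$. Substituting $t(\pi^*)\le\mathrm{opt}-M$ in (4), we get
$$C\le\alpha'\,\mathrm{opt}-(\alpha'-1)M+\alpha'\xi\le\alpha'\,\mathrm{opt}-\lambda(\alpha'-1)C+\alpha'\xi.$$
It remains to solve for $C$ and apply Observation 2.1. □

**Theorem 4.2.** *Let $1<\alpha\le3/2$, and suppose that unweighted MINIMUM CORRELATION CLUSTERING has an $\alpha$-approximation algorithm. Then MINIMUM CONSENSUS CLUSTERING has an approximation algorithm of ratio $\alpha-(\alpha-1)^2/6$. Metric instances have one of ratio $\alpha-(\alpha-1)^2/32$.*

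*Proof.* Consider first a consensus instance. For $\tau\le1/4$ we have $\min\{m,\tau\}\ge4\tau m(1-m)$. Since $m(1-m)=b(1-b)$, Observation 2.2 gives $M\ge2\tau c_{\rm in}$. By Lemma 4.1(b) we obtain the ratio $\beta+\varepsilon$, where
$$1-\frac1\beta=(1-2\tau)\Big(1-\frac1{\alpha'}\Big).$$
Put $z=1-1/\alpha\le1/3$ and choose $\tau=z/4$, so that $\theta=z/(2(1-z))$. Since $1-1/\alpha'\le z+(1-z)\theta^2$,
$$1-\frac1\beta\le\Big(1-\frac z2\Big)\Big(z+\frac{z^2}{4(1-z)}\Big)\le z-\frac{z^2}2+\frac{5z^2}{16}=z-\frac{3z^2}{16}.$$
Thus $\beta\le\alpha/(1+y)$ with $y=3(\alpha-1)^2/(16\alpha)\le1/32$. It follows that
$$\alpha-\beta\ge\frac{\alpha y}{1+y}\ge\frac2{11}(\alpha-1)^2>\frac16(\alpha-1)^2,$$
and the strict inequality absorbs $\varepsilon$.

For a metric instance choose $\tau=(\alpha-1)/16\le1/32$. Then $\alpha\theta^2\le\frac32\cdot\frac{256}{49}\tau^2<8\tau^2$. The ratio in Lemma 4.1(a), without $\varepsilon$, is at most
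$$\alpha-\tau(\alpha-1)+\alpha\theta^2<\alpha-\frac{(\alpha-1)^2}{32}.\qquad\square$$

We can now prove our main result.

**Theorem 4.3.** *If P ≠ NP, the thresholds for deterministic algorithms satisfy*
$$1<\rho_{\rm Cons}\le\rho_{\rm Met}<\rho_{\rm Corr}.$$
*If NP ⊄ BPP, the same holds for the thresholds for randomized algorithms, and these also satisfy*
$$\rho_{\rm Corr}-\rho_{\rm Cons}\ge\frac{(\rho_{\rm Corr}-1)^2}{6}\ge\frac1{3174}.$$

*Proof.* The first inequality is the APX-hardness proved in [7]. The second holds because consensus instances are metric.

Write $\rho=\rho_{\rm Corr}$. It is finite by [4] and larger than 1 by [9]. Fix a rational $\tau\in(0,1/4)$, apply Lemma 4.1(a), and let $\alpha$ decrease to $\rho$ and $\varepsilon$ to 0. We obtain
$$\rho_{\rm Met}\le1+(1-\tau)\big(\rho(1+\theta^2)-1\big)=\rho-\tau(\rho-1)+O(\tau^2).$$
The right-hand side is smaller than $\rho$ when $\tau$ is small enough.

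For randomized algorithms, [8] gives $24/23\le\rho<3/2$. The last statement follows by letting $\alpha$ decrease to $\rho$ in Theorem 4.2. □

When the number of input partitions is fixed, the gain is linear in $\alpha-1$.

**Theorem 4.4.** *Let $k\ge3$ be a constant and let $\lambda_k=k/(2\lfloor k^2/4\rfloor)$. Suppose that unweighted MINIMUM CORRELATION CLUSTERING has an $\alpha$-approximation algorithm. Then, for every $\varepsilon>0$, MINIMUM CONSENSUS CLUSTERING on $k$ partitions has an approximation algorithm of ratio*
$$\frac{\alpha}{1+\lambda_k(\alpha-1)}+\varepsilon.$$

*Proof.* Choose $\tau=1/k$, so that every extreme pair has $m=0$. A pair with $m>0$ contributes $1/k$ to $M$, and at most $2\lfloor k^2/4\rfloor/k^2$ to the sum in Observation 2.2. A pair with $m=0$ contributes to neither. Hence $M\ge\lambda_kc_{\rm in}$, and Lemma 4.1(b) applies with $\alpha'=\alpha$. □

Since $\lambda_3=3/4$, the ratio for three partitions is $4\alpha/(3\alpha+1)+\varepsilon$.

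**Corollary 4.5.** *MINIMUM CONSENSUS CLUSTERING on three partitions has a randomized $1.09$-approximation algorithm, by the ratio $1.485+\varepsilon$ of [8]. With the ratio $4/3-10^{-63}$ of [3], it has a randomized $16/15$-approximation algorithm.*

## 5. A 1.043-approximation algorithm for restricted instances

In this section we consider the problem MR3CC, which is the restriction proved APX-hard in [7]. The input consists of three partitions $\pi_1,\pi_2,\pi_3$, and no pair is co-clustered in all of them. We give an algorithm that does not call any algorithm for CORRELATION CLUSTERING.

Call a pair an *edge* if it is co-clustered in exactly two input partitions, and *weak* if it is co-clustered in exactly one. Let $S$ and $N$ be the numbers of edges and of weak pairs. The *color* of an edge is the index of the input partition that separates it.

**Observation 5.1.** *If $\{u,v\}$ and $\{u,x\}$ are edges of different colors $i$ and $j$, then $\{v,x\}$ is weak.*

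Indeed, both $\pi_i$ and $\pi_j$ separate $v$ from $x$, while the third partition co-clusters them.

By [7, Lemma 3.5], some optimal solution co-clusters only edges. The *gain* $g$ of a partition with this property is the number of edges it co-clusters. Its total distance from the input partitions is $2S+N-g$. If $g^*$ is the maximum gain, the optimal total distance is therefore
$$\mathrm{OPT}=2S+N-g^*\ge S+N.\tag{5}$$

A coloring $\chi:U\to\{1,2,3\}$ *satisfies* an edge if both endpoints receive the color of that edge. The satisfied edges are exactly the co-clustered pairs of a partition: elements of color $i$ are grouped according to the two input partitions other than $\pi_i$. Conversely, if all pairs of a set are edges, then they have the same color by Observation 5.1. Hence $g^*$ is the maximum number of edges satisfied by a coloring.

A *2-component* is a set of size at least two that is the intersection of two sets from different input partitions. The greedy algorithm of [7, Algorithm 3] repeatedly turns a largest 2-component of the remaining elements into a set of the solution. The elements left at the end become singletons.

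**Lemma 5.2.** *The greedy algorithm has gain at least $S-N$.*

*Proof.* Consider the step that removes a 2-component $X$, whose edges have color $i$. Suppose that a remaining element $x\notin X$ has an edge to $u\in X$. This edge does not have color $i$, since otherwise $x$ would belong to $X$. By Observation 5.1, $x$ forms a weak pair with every other element of $X$. So $x$ has exactly one edge to $X$, and at least one weak pair with $X$. Different steps separate different pairs, and no edge is left at the end. Hence at most $N$ edges are separated. □

For a constant $h$, consider the following Sherali–Adams relaxation. For every set of at most $h+2$ elements it has a probability distribution on the colorings of that set, and these distributions agree on common subsets. Let $y_e$ be the probability that the edge $e$ is satisfied. The objective is to maximize $Y=\sum_ey_e$. This is a linear program of polynomial size, and its optimum satisfies $Y\ge g^*$.

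We round it by the conditioning technique of [5,14], which was used for dense instances in [15]. We apply the technique independently in the different sets of one input partition.

**Algorithm 2.** ROUND-BY-INPUT-SETS

1. Solve the relaxation, and choose $i\in\{1,2,3\}$ uniformly at random
2. For each $A\in\pi_i$, independently, execute lines 3–5
3. Choose $j\in\{0,\dots,h-1\}$ and $z_1,\dots,z_j\in A$ uniformly and independently
4. Draw the colors of $z_1,\dots,z_j$ from their joint distribution
5. Color each $u\in A$ independently, using its distribution conditioned on those colors
6. Return the partition given by the coloring

**Lemma 5.3.** *Let $\kappa=1-\sqrt3/2$ and $\eta=\sqrt{(\ln3)/(2h)}$. The expected gain of Algorithm 2 is at least*
$$g^*-\frac\kappa3\,(3S-2g^*)-2\eta\,\mathrm{OPT}.$$

*Proof.* Fix $i$. The color of every single element has the distribution prescribed by the relaxation. The endpoints of an edge $e$ of color $i$ lie in different sets of $\pi_i$, so their colors are independent. Each endpoint receives color $i$ with probability at least $y_e$. Thus $e$ is satisfied with probability at least $y_e^2$.

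Every other edge lies inside a set $A\in\pi_i$. For independent uniform elements $u,z_1,\dots,z_h$ of $A$, the chain rule for mutual information gives
$$\sum_{j=0}^{h-1}\mathbb E\,I\big(\chi(u);\chi(z_{j+1})\mid\chi(z_1),\dots,\chi(z_j)\big)\le\ln3.$$
For $(u,v)\in A^2$, consider the total variation distance between the conditional joint distribution of their colors and the product of its marginals. By Pinsker's and Jensen's inequalities, its average over $(u,v)$ and over the choices at lines 3–4 is at most $\eta$.

So the expected number of satisfied edges inside $A$ falls short of the sum of their values $y_e$ by at most $\eta|A|^2/2$. For $|A|\ge2$ this is at most $2\eta\binom{|A|}2$. The total over all $A$ is at most $2\eta(S+N)$, which is at most $2\eta\,\mathrm{OPT}$ by (5).

Averaging over $i$, the expected gain is at least
$$Y-\frac13\sum_ey_e(1-y_e)-2\eta\,\mathrm{OPT}.$$
Since $(1+2\kappa)^2=12\kappa$, the polynomial $y^2-(1+2\kappa)y+3\kappa$ is a square. Equivalently, $y(1-y)\le\kappa(3-2y)$ for every $y$. Hence the expected gain is at least $Y-\frac\kappa3(3S-2Y)-2\eta\,\mathrm{OPT}$. This expression increases with $Y$, and $Y\ge g^*$. □

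**Theorem 5.4.** *For every $\varepsilon>0$, MR3CC has a deterministic approximation algorithm of ratio*
$$1+\frac1{13+6\sqrt3}+\varepsilon.$$
*In particular, it has a $1.043$-approximation algorithm.*

*Proof.* Each random choice in Algorithm 2 has polynomially many outcomes, and the conditional expected gain can be computed in polynomial time. So the method of conditional expectations finds a coloring whose gain meets the bound of Lemma 5.3. We return the better of this solution and the greedy one. Let $g$ be its gain. Its total distance from the input partitions is $\mathrm{OPT}+\Delta$, where $\Delta=g^*-g$.

Lemma 5.2 gives $N\ge S-g$. By (5),
$$\mathrm{OPT}\ge3S-g-g^*=(3S-2g^*)+\Delta.$$
Lemma 5.3 now yields $\Delta\le\frac\kappa3(\mathrm{OPT}-\Delta)+2\eta\,\mathrm{OPT}$, and so
$$\Delta\le\Big(\frac1{1+3/\kappa}+2\eta\Big)\mathrm{OPT}.$$
We have $3/\kappa=12+6\sqrt3$, and we choose $h$ so that $2\eta\le\varepsilon$. Finally, $1/(13+6\sqrt3)<0.0428$. □

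Since $1.043<24/23$, this ratio is impossible for unweighted MINIMUM CORRELATION CLUSTERING unless NP ⊆ BPP [8]. We do not know whether a ratio below $24/23$ can be achieved for three unrestricted partitions.
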